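# Hardness of Planted Partitions from Lattices, Satisfiability and Parities

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral algorithms can need a far stronger signal than exhaustive search does to recover a planted partition. The evidence that this gap is real has come from restricted classes of algorithms, or from assuming that some other planted graph problem is hard.

We derive such a gap from the subexponential hardness of Module Learning With Errors. The hard distribution is an unmodified planted partition with three parts: a sparse random graph whose density is doubled between two hidden sets of size $n^{0.49}$. It remains hard when the signal exceeds what exhaustive search needs by a factor $(\log n)^{0.99}$.

We also treat cliques in $G(n,1/2)$. The semirandom planted clique problem is hard for clique sizes up to $n^{o(1)}$ under the Exponential Time Hypothesis. Certifying the clique number to within any constant factor is at least as hard as learning sparse parities with noise.

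## 1 Introduction

Bisection, coloring and clique are NP-hard, yet each becomes easy when a sufficiently prominent solution is planted in a random graph. McSherry [22] explained all three phenomena with one model and one algorithm. The algorithm recovers a planted partition into $k$ parts whenever the expected adjacency columns of nodes in different parts satisfy

$$|G_u-G_v|^2 > c\,k\,\sigma^2\left(\frac{n}{s_m}+\log n\right). \tag{1}$$

Here $\sigma^2\gg \log^6 n/n$ bounds the variance of an edge, and $s_m$ is the size of the smallest part.

The term $\log n$ has a statistical explanation. The term $n/s_m$ is widely believed to be the price of polynomial time. Two kinds of evidence support this belief:

- **Restricted algorithms:** Sum-of-squares relaxations [4] and low-degree polynomials [9, 23] fail below the spectral threshold in several standard models.
- **Reductions among planted problems:** The planted clique conjecture implies the hardness of related problems [7, 16], and many versions of the conjecture are equivalent [17].

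Neither kind says what would follow outside the subject if planted partitions turned out to be easy. We show that removing $n/s_m$ from (1) would give a much faster algorithm for a central problem of lattice cryptography.

### 1.1 Graph Models

Logarithms are to base 2. We use the model of [22].

> $\mathcal G(\psi,P)$: The map $\psi$ assigns each of $n$ nodes to one of $k$ parts. Each pair $uv$ is an edge independently with probability $G_{uv}=P_{\psi(u)\psi(v)}$.

The Planted Partition Problem asks for $\psi$, up to renaming the parts. We study one instance of it, and two variants of the clique problem.

- **Doubled Pair** $(n,s,p)$: The parts are uniformly random disjoint sets $S,T$ of size $s$, and the remaining nodes. Pairs with one end in $S$ and the other in $T$ have probability $2p$. All other pairs have probability $p$.
- **Semirandom Clique** $(n,s)$, of Feige and Kilian [12]: A random set $S$ of $s$ nodes is made a clique. Each pair with exactly one end in $S$ is an edge with probability $1/2$. An adversary sees the result, may delete edges leaving $S$, and chooses the graph outside $S$. The goal is to find any clique of size $s$.
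- **Certification**: An algorithm *certifies* that $\omega<s$ if it never accepts a graph with a clique of size $s$, and accepts $G(n,1/2)$ with probability at least $1/2$.

### 1.2 Our Approach

Fix $\kappa\in(0,1)$, and let $K$ be a power of two. Let $q$ be the product of the first $\lceil K^\kappa\rceil$ primes congruent to 1 modulo $2K$. Put $B=K^{10}$ and $\mathcal R=\mathbb Z[X]/(X^K+1)$, and write $\mathcal R_q=\mathcal R/q\mathcal R$.

> **Module-LWE** [19]: Find a secret $f\in\mathcal R_q^K$ from independent samples $(c,\langle c,f\rangle+e)$. The vector $c\in\mathcal R_q^K$ is uniform. The error $e\in\mathcal R$ is drawn independently from a fixed distribution, and has coefficients in $[-B,B]$.

The ring $\mathcal R_q$ is a product of $b=K\lceil K^\kappa\rceil$ small fields, which we call *slots*. A sample gives one linear equation in each slot. We make a node for each possible equation, and the true equations form the hidden set $T$. We also make nodes for the samples, and join them to their equations. The reduction rests on the following observation:

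- With probability $2^{-O(K\log K)}$ the error is zero, and all $b$ equations are true.
- If the error is not zero, only $O(K)$ of the equations are true.

The error-free samples form the hidden set $S$. If we choose $n$ with $K\log K\ll\log n\ll b$, these samples are statistically conspicuous. All the other samples are statistically invisible, so they disappear from the distribution of the graph.

### 1.3 Results

We use the following assumption.

> **Hypothesis** $\mathrm H_\kappa$: No algorithm running in time $2^{O(K\log^2K)}$ solves Module-LWE with probability $2^{-O(K\log^2K)}$ for all large $K$, all secrets and all error distributions.

The underlying lattices have dimension of order $K^2$, and the best attacks we know take time $2^{K^{2-\kappa+o(1)}}$. The hypothesis asks only for hardness at time $2^{K^{1+o(1)}}$. Module-LWE is also supported by a quantum reduction from worst-case problems on module lattices [19].

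**Corollary 1** *Assume $\mathrm H_\kappa$ for all $\kappa<1$, and fix $\epsilon>0$. If $n/s_m$ is replaced by $(\log n)^{2-\epsilon}$ in (1), then no polynomial-time algorithm solves the Planted Partition Problem with constant probability under (1). This holds already for $k=3$ and $s_m\ge n^{0.49}$.*

In Doubled Pair we may take $\sigma^2=2p$, and columns from different parts have squared distance at least $sp^2$. The corollary therefore follows from our main theorem.

**Theorem 2** *Fix $0<\theta<\kappa<1$ and $0<\gamma<1/2$, and consider Doubled Pair with*

$$n=\lceil s^{1/\gamma}\rceil,\qquad ps=(\log n)^{1+\theta}.$$

*Exhaustive search recovers the partition with probability $1-o(1)$. Under $\mathrm H_\kappa$, no polynomial-time algorithm recovers it with probability bounded away from zero.*

To our knowledge, this is the first gap between statistical and efficient recovery in $\mathcal G(\psi,P)$, with boundedly many parts of polynomial size, to be derived from a lattice assumption. It does not reach the spectral threshold, which is $ps\approx n/s$ here.

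For dense graphs we start from two other problems. The Exponential Time Hypothesis (ETH) says that no randomized algorithm decides 3SAT instances of size $m$ in time $2^{o(m)}$ [18].

**Theorem 3** *Assume ETH. Let $s=s(n)$ be nondecreasing and efficiently computable, with $\log^4n\le s\le n^{o(1)}$.*

*(a) No algorithm running in time $n^{o(\log n/\log s)}$ solves Semirandom Clique with probability $1/2$ against every adversary.*

*(b) If $s\le 2^{(\log n)^{1/4}}$, no polynomial-time algorithm finds even a clique of size $\log^3 n$ with probability $1/2$ against every adversary. It suffices to consider adversaries that take an ordinary planted clique graph and add edges among at most $n^{1/4}$ nodes outside the clique.*

Guessing $3\log n$ nodes of $S$ solves the problem in time $n^{O(\log n)}$. So for polylogarithmic $s$, part (a) is tight up to a factor $\log\log n$ in the exponent.

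In **Sparse Parity** $(r,t,\rho)$ we must find a set $\tau\subset\{1,\dots,r\}$ of size $t$. We are given samples $(x,y)$, where $x\in\{\pm1\}^r$ is uniform and $y\in\{\pm1\}$ has conditional mean $\rho\prod_{i\in\tau}x_i$. The known algorithms take time $r^{\Omega(t)}$ [25].

**Theorem 4** *Suppose that, for some constant $C$, a polynomial-time algorithm certifies that $\omega<C\log n$. Then there is one constant $c$ such that, for every $t\ge2$ and rational $\rho\in(0,1)$, Sparse Parity can be solved in time $O_{t,\rho}(r^c)$.*

By [13], this would let us learn $t$-juntas under the uniform distribution in polynomial time, with an exponent independent of $t$.

### 1.4 Additional Related Work

Lattice assumptions are known to imply hardness for learning Gaussian mixtures [8, 14]. Closest to our main reduction, Bangachev, Bresler, Tiegel and Vaikuntanathan [3] enlarge an LWE secret in order to make the equations sparse. Applebaum, Barak and Wigderson [1] assumed the hardness of finding a small dense piece in a sparse bipartite graph. Theorem 2 derives a statement of that kind.

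The slot-by-slot view of a ring secret appears in Lyubashevsky, Peikert and Regev [21]. Our bound on the number of true equations is the distance bound for number field codes [15].

Błasiok, Buhai, Kothari and Steurer [6] solve Semirandom Clique for $s$ of order $\sqrt n\log^2n$. Steinhardt [24] shows that $S$ cannot be identified when $s\ll\sqrt n$, which does not prevent finding some clique of that size. Feige and Kilian [12] prove NP-hardness in a regime where outside nodes can be adjacent to all of $S$. At density $1/2$ that requires $s=O(\log n)$. For larger $s$, the hardness results we know assume the planted clique conjecture. Our construction combines the consistency graph of [11] with the bivariate polynomial check of [5].

Theorem 4 follows the quiet planting strategy of Bandeira, Banks, Kunisky, Moore and Wein [2]. Here the planting is proved quiet by a reduction.

### 1.5 Paper Outline

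Section 2 collects the algebra and probability we need. Section 3 gives the three reductions. Section 4 discusses detection and open questions.

## 2 Algebra and Probability

Two distributions are *close* if their total variation distance is $o(1)$. By Cauchy–Schwarz, it suffices that their likelihood ratio have second moment $1+o(1)$.

### 2.1 Slots

Every prime dividing $q$ exceeds $2K$, and $X^K+1$ has $K$ distinct roots modulo each. A *slot* $a$ is one of these primes together with one root. Evaluation at the root maps $\mathcal R$ onto a prime field $F_a$, and we write $x_a$ for the image of $x$. By the Chinese Remainder Theorem, $\mathcal R_q\cong\prod_aF_a$.

We also have $|F_a|\le K^{O(1)}$. Indeed, Linnik's theorem [20] says that every invertible residue class modulo $Q$ contains a prime of size $Q^{O(1)}$. Apply it to the $K$ classes $1+2Ki$ modulo $2K^2$.

**Fact 5** *If $e\in\mathcal R$ is nonzero and has coefficients in $[-2B,2B]$, then*

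$$\prod_{a:\,e_a=0}|F_a|\le(2BK)^K.$$

**Proof:** The ring $\mathcal R/e\mathcal R$ maps onto the product of these fields. Its order is $\prod_\zeta|e(\zeta)|$, taken over the complex roots of $X^K+1$. Each factor is at most $2BK$, and is nonzero because $X^K+1$ is irreducible. □

### 2.2 Hidden Rows

A few unusual rows cannot be noticed among many ordinary ones. This is a standard second moment calculation.

**Lemma 6** *Let $Q_0,\dots,Q_R$ be distributions with $\sum_xQ_i(x)^2/Q_0(x)\le\Lambda$ for all $i$. Fill $N$ positions with independent samples, using $Q_1,\dots,Q_R$ at distinct uniformly random positions and $Q_0$ elsewhere. If $R^2\Lambda/N\to0$, the result is close to $Q_0^N$.*

**Proof:** Take two independent placements, and let $X$ count the positions used by both. In the second moment, each such position contributes a factor of at most $\Lambda$, and every other position contributes 1. Finally,

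$$\mathbb E\,\Lambda^X=\sum_i(\Lambda-1)^i\,\mathbb E\binom Xi\le\sum_i\binom Ri\left(\frac{\Lambda R}{N}\right)^i\le e^{R^2\Lambda/N}.\qquad\square$$

### 2.3 Hidden Colors

Our reduction can give a node only boundedly many extra edges in each slot. The next lemma shows that this cannot be noticed either.

Let $T$ have $s=bu$ elements. Let $\pi$ be a uniformly random coloring of $T$ that uses each of $b$ colors $u$ times. A sequence of elements of $T$ is *spread* if no color occurs in it more than $j$ times.

**Lemma 7** *Fix at most $2s$ lengths. Suppose that a uniform sequence of each length is spread with probability at least $1-\delta$, where $\delta b^3\to0$. Draw $\pi$, and then independent uniform spread sequences of these lengths. Their joint distribution is close to that of independent uniform sequences.*

**Proof:** Let $g_i^\pi$ indicate that sequence $i$ is spread, and let $1-\delta_i$ be its mean for a uniform sequence. With $\pi'$ an independent coloring, the second moment is

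$$\mathbb E_{\pi,\pi'}\prod_i\left(1+\frac{\mathrm{Cov}(g_i^\pi,g_i^{\pi'})}{(1-\delta_i)^2}\right).$$

Define $W_{aa'}=|\pi^{-1}(a)\cap\pi'^{-1}(a')|/u$ and $\Omega_{aa'}=W_{aa'}-1/b$. The matrix $W$ is doubly stochastic. If sequence $i$ has length $N$, its covariance is $\langle g,W^{\otimes N}g\rangle$, where $g$ is the centered indicator viewed as a function of $N$ uniform colors.

Decompose $g$ orthogonally according to the set of coordinates on which each component depends. The operator $W^{\otimes N}$ preserves this decomposition, and has norm at most $\|\Omega\|^d\le 1$ on components with $d$ coordinates. Since $g$ is invariant under permuting the colors, its components with $d=1$ vanish. The covariance is therefore at most $\delta\|\Omega\|_F^2$.

By convexity and symmetry, the second moment is at most

$$\mathbb E\exp\left(4s\delta\|\Omega\|_F^2\right)\le\mathbb E\exp\left(2\delta b^3\cdot2u\,\Omega_{11}^2\right).$$

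Hoeffding's inequality for sampling without replacement gives $\Pr[2u\Omega_{11}^2>y]\le2e^{-y}$. Hence the right side is $1+O(\delta b^3)$. □

## 3 Hard Planted Graphs

### 3.1 Partitions from Lattices

We first prove the easy half of Theorem 2.

**Lemma 8** *If $ps/\log n\to\infty$, then with probability $1-o(1)$ the pair $\{S,T\}$ has more edges between its two sets than any other pair of disjoint $s$-sets.*

**Proof:** Take another pair $S',T'$, and define

$$x=\tfrac12\left(|S\cap S'|+|T\cap T'|\right),\qquad y=\tfrac12\left(|S\cap T'|+|T\cap S'|\right).$$

Order the pair so that $x\ge y$, and write $x=s-d/2$. The number of node pairs crossing both $\{S,T\}$ and $\{S',T'\}$ is at most $x^2+y^2\le xs$. So each has $m\ge ds/2$ node pairs that the other lacks.

By a Chernoff bound, $\Pr[\mathrm{Bin}(m,p)\ge\mathrm{Bin}(m,2p)]\le e^{-pm/6}$. There are at most $n^{2d}$ choices of $S',T'$ for each $d$, and $\sum_{d\ge1}n^{2d}e^{-dps/12}\to0$. □

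For the reduction, set

$$j=\left\lceil\frac{18}{\kappa-\theta}\right\rceil,\quad u=2^{K\log^2K},\quad s=bu,\quad n=\lceil s^{1/\gamma}\rceil,\quad D=ps=(\log n)^{1+\theta}.$$

Then $\log n=\Theta(K\log^2K)$ and $D=K^{1+\theta+o(1)}$. Every quantity of size $2^{O(K\log K)}$ is $s^{o(1)}$.

We first build a multigraph with Poisson edge multiplicities. Define $\lambda,\lambda'$ by $e^{-\lambda}=1-p$ and $e^{-\lambda-\lambda'}=1-2p$. Both are $(1+o(1))p$. Rounding sampling probabilities to $n$ bits has no effect on our estimates.

For each slot $a$, list the vectors of $F_a^K$ cyclically as $c_a(1),c_a(2),\dots$. Let $u_a$ be the least multiple of $|F_a|^K$ that is at least $u$. The node $(a,v,z)$ stands for the equation $\langle c_a(v),f_a\rangle=z$. Put

$$U=\{(a,v,z):v\le u,\ z\in F_a\},\qquad T=\{(a,v,z)\in U:\langle c_a(v),f_a\rangle=z\}.$$

Then $|T|=s$ and $|U|=s^{1+o(1)}$. The set $T$ reveals $f$, because the first $u$ terms of each list include the standard basis.

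**Row**

1. Draw $j$ samples. Add to each right-hand side an independent element of $\mathcal R$ with independent coefficients uniform in $\{-B,\dots,B\}$.
2. For each slot $a$, evaluate the $j$ equations at $a$, and multiply this system by an independent uniform invertible matrix $M_a\in F_a^{j\times j}$. Call the results $(c_{a,i},z_{a,i})$, for $i\le j$.
3. Choose each $v_{a,i}\le u_a$ uniformly subject to $c_a(v_{a,i})=c_{a,i}$. If any exceeds $u$, start again.
4. Draw $N$ from $\mathrm{Poisson}(\lambda's)$ conditioned on $N\le4D$. Draw a uniform sequence of $N$ slots in which no slot occurs more than $j$ times.
5. Replace the $i$th occurrence of each slot $a$ by the node $(a,v_{a,i},z_{a,i})$, and return this sequence.

**Build**

1. Take $n$ nodes that include $U$. Join each pair by an independent $\mathrm{Poisson}(\lambda)$ number of edges.
2. Choose $R=s(2B+1)^{jK}$ distinct random nodes outside $U$. For each, call **Row** and add an edge to every entry of the result.
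3. Merge parallel edges, and randomly permute the nodes.

The restrictions in **Row** are mild. Step 3 restarts with probability at most $jb\max_a|F_a|^K/u=o(1)$. The unconditioned $N$ exceeds $4D$ with probability at most $e^{-D}=o(1/s)$. A uniform sequence of at most $4D$ slots repeats some slot more than $j$ times with probability at most

$$\delta=b\,(4D/b)^{j+1}.$$

For large $K$ we have $4D/b\le K^{-(\kappa-\theta)/2}$ and $b\le K^2$, so $\delta b^3\le1/K$. In particular, **Build** runs in expected time polynomial in $n$.

Let $e\in\mathcal R^j$ be the vector of total errors after step 1. We say that a call to **Row** is *clean* if $e=0$. The next lemma, proved below, describes both kinds of call.

**Lemma 9** *A call is clean with probability exactly $s/R$. Moreover:*

*(i) In a clean call, given the sequence of slots, the entries are independent, and each is uniform among the nodes of $T$ in its slot.*

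*(ii) Let $Q_0$ be the law of the edge multiplicities from an outside node to $U$ after step 1 of **Build**. Let $Q$ be their law after adding an unclean call. Then $\sum_xQ(x)^2/Q_0(x)\le2^{O(K\log K)}$.*

**Proof of Theorem 2:** The number of clean calls is binomial with mean $s$, so it equals $s$ with probability $\Omega(1/\sqrt s)$. Condition on this event, and let $S$ be the set of nodes that receive clean calls.

First we remove the unclean calls. Given $S$, they occupy uniformly random positions among at least $n/2$ nodes outside $U\cup S$. Since $\gamma<1/2$,

$$R^2\,2^{O(K\log K)}/n=s^{2+o(1)}/n\to0.$$

By Lemmas 6 and 9(ii), omitting the unclean calls changes the joint law of the graph and $(S,T)$ by $o(1)$. Once they are omitted, the nodes of $U\setminus T$ are ordinary background nodes.

Next we remove the slots. Condition on the images of $S$ and $T$ under the final permutation. The slots then form a uniformly random balanced coloring of $T$. By Lemma 9(i), given their lengths, the clean calls are independent uniform spread sequences. Lemma 7 lets us replace them by independent uniform sequences. Dropping the condition $N\le4D$ costs a further $se^{-D}=o(1)$.

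Each node of $S$ now has a $\mathrm{Poisson}(\lambda's)$ number of extra edges, with independent uniform endpoints in $T$. Equivalently, each pair in $S\times T$ has an independent $\mathrm{Poisson}(\lambda')$ number of extra edges. After merging parallel edges, this is exactly Doubled Pair $(n,s,p)$.

Suppose that a polynomial-time algorithm recovers this partition with constant probability. We run it on the output of **Build** and undo the permutation. With probability $\Omega(1/\sqrt s)$, exactly one of its parts lies inside $U$, and that part is $T$. We read off $f$. The total time is $n^{O(1)}=2^{O(K\log^2K)}$, which contradicts $\mathrm H_\kappa$. □

**Proof of Lemma 9:** Whatever the original errors are, exactly one of the $(2B+1)^{jK}$ choices in step 1 cancels them. This gives the probability $s/R$.

Given $e$ and the matrices $M_a$, the vectors $c_{a,i}$ are independent and uniform. Thus the indices $v_{a,i}$ are independent of $e$ and of the $M_a$. Restarting does not bias $e$ or the $M_a$, and it leaves the indices independent and uniform in $\{1,\dots,u\}$.

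Call $z-\langle c_a(v),f_a\rangle$ the *offset* of the node $(a,v,z)$. The nodes of $T$ are those with offset zero. The vector of the $j$ offsets in slot $a$ is $M_ae_a$. This proves (i).

Now fix $e\ne0$. The offset vectors of different slots are independent. The vector in slot $a$ is zero if $e_a=0$, and is otherwise uniform on $F_a^j\setminus\{0\}$. Apply Fact 5 to a nonzero component of $e$. Relative to uniform offsets, the joint density is at most

$$\prod_{a:\,e_a=0}|F_a|^j\ \prod_a\left(1-|F_a|^{-j}\right)^{-1}\le2(2BK)^{jK}.$$

The conditions in step 4 multiply probabilities by at most 2. So the law of an unclean call is at most $4(2BK)^{jK}$ times the law of a $\mathrm{Poisson}(\lambda's)$ number of independent nodes, each with uniform $a$, $v$ and $z$.

The latter law raises the Poisson mean at each node of slot $a$ from $\lambda$ to $\lambda+\lambda'/|F_a|$. The second moment of $\mathrm{Poisson}(\lambda+x)$ relative to $\mathrm{Poisson}(\lambda)$ is $e^{x^2/\lambda}$, and slot $a$ has $u|F_a|$ nodes. Therefore

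$$\sum_x\frac{Q(x)^2}{Q_0(x)}\le16(2BK)^{2jK}\exp\left(\sum_a\frac{u\lambda'^2}{|F_a|\lambda}\right)\le16(2BK)^{2jK}e^{D/K}.$$

This is $2^{O(K\log K)}$, which proves (ii). □

### 3.2 Semirandom Cliques from Satisfiability

The adversary can build a hard instance outside $S$, but it cannot choose the random edges that leave $S$. We get around this by making the hard instance use very few such edges. A clique is *$h$-isolated* if every node outside it has fewer than $h$ neighbors in it.

**Lemma 10** *Let $h\le s$ and $s\ge4$. Suppose that $s$ constraints are given on $h$ blocks of at most $h\lceil\log s\rceil$ bits, and that each constraint reads at most $c$ blocks. We can efficiently construct a graph $H$ on at most $s^{2h(c+3)}$ nodes such that:*

*(i) If all the constraints can be satisfied, $H$ has an $h$-isolated clique of size $s$.*

*(ii) If $H$ has a clique of size $w$, some assignment satisfies $w$ constraints.*

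**Proof:** Let $F$ be a field of characteristic 2 with $2s\le|F|<4s$. Choose distinct elements $x_1,\dots,x_h,y_1,\dots,y_s$ of $F$. Encode the values of each block as polynomials over $F$ of degree less than $h$.

For constraint $i$, let $W_i\subset F^2$ be the union of the line $x=y_i$, the line $y=y_i$, and the lines $x=x_a$ for the blocks $a$ that it reads. A node of $H$ is a pair $(i,g)$, where $g:W_i\to F$ is a polynomial of degree less than $h$ on each of these lines. We require that its restrictions to the lines $x=x_a$ encode values satisfying constraint $i$. Join $(i,g)$ to $(i',g')$ if $i\ne i'$ and the two functions agree on $W_i\cap W_{i'}$.

There are at most $s(4s)^{h(c+2)}\le s^{2h(c+3)}$ nodes. The members of a clique agree on every block that they share, which proves (ii).

Given a satisfying assignment, interpolate a polynomial $f(x,y)$, of degree less than $h$ in each variable, such that $f(x_a,\cdot)$ encodes block $a$. The nodes $(i,f|_{W_i})$ form a clique.

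Any other node $(i,g)$ differs from $f$ on one of its lines, and so agrees with $f$ at fewer than $h$ points of that line. If the line is $x=x_0$, then $W_{i'}$ contains its point $(x_0,y_{i'})$. If the line is $y=y_i$, then $W_{i'}$ contains its point $(y_{i'},y_i)$. These points are distinct for distinct $i'$, so $(i,g)$ has fewer than $h$ neighbors in the clique. □

**Proof of Theorem 3:** Given $c$, put

$$h=\left\lfloor\frac{\log n}{8(c+3)\log s}\right\rfloor,\qquad m(n)=h^2\lceil\log s\rceil.$$

The blocks hold $m(n)$ bits in all, $H$ has at most $n^{1/4}$ nodes, and $2^h\le n^{1/4}$. Let $H^*$ be a copy of $H$ on uniformly random nodes among $n$. Let $G^*$ be its union with an independent $G(n,1/2)$.

Suppose that the constraints are satisfiable, and let $S$ be the image of the isolated clique. Consider the edges of $G^*$ from each outside node to $S$. These are fair coins, except that at most $n^{1/4}$ randomly placed nodes each have fewer than $h$ edges forced. By Lemma 6 with $\Lambda=2^h$, the edges leaving $S$ are close to fair coins.

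An adversary facing an ordinary planted clique graph can therefore act as follows. It samples the placement of $H$ from its conditional law in $G^*$, given $S$ and the edges leaving $S$. (It does nothing if those edges are impossible in $G^*$.) It then adds the edges of $H$ that lie outside $S$. The result is close to $G^*$. By also deleting all edges not in $H$, it produces a graph close to $H^*$. So an algorithm for the semirandom problem succeeds on the corresponding graph with probability at least $1/2-o(1)$.

*(a)* Take a formula with $m$ variables, and set $c=3$. Let $n$ be the least sufficiently large power of two with $m(n)\ge m$. Since $s$ is nondecreasing, $m(n)=O(m(n/2))=O(m)$.

Divide the variables into $h$ blocks, and group the clauses by the blocks that they read. This gives at most $h^3\le s$ constraints, which we pad with trivial ones. By Lemma 10, $H^*$ has an $s$-clique only if the formula is satisfiable. So the algorithm decides satisfiability in time $n^{o(\log n/\log s)}=2^{o(m)}$.

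*(b)* Dinur's PCP theorem [10] turns a formula of size $m_0$ into a 3SAT formula with $m\le m_0\,\mathrm{polylog}\,m_0$ variables. It preserves satisfiability. If the original is unsatisfiable, every assignment violates at least a constant fraction $\eta$ of the new clauses.

Let each of our $s$ constraints be the conjunction of $\lceil2\eta^{-1}\ln s\rceil$ independent random clauses. Then $c=O(\log s)$, and $m(n)=\Omega(\log^{5/4}n)$. Choosing $n$ as before gives $\log n=O(m^{4/5})=o(m_0)$.

Suppose that the formula is unsatisfiable. Some assignment satisfies $m$ constraints with probability at most $2^ms^ms^{-2m}=o(1)$. So with high probability every clique of $H$ has fewer than $m$ nodes.

With probability at least $1-\sum_{w\ge1}n^w2^{-2w\log n}$, every clique of $G^*$, of any size $w$, uses at most $2w\log n$ edges outside $H^*$. By Turán's theorem it then contains a clique of $H^*$ of size at least $w/(4\log n+1)$. Hence $w<(4\log n+1)m<\log^3n$.

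Finding a clique of size $\log^3n$ in $G^*$ thus decides satisfiability, in time $n^{O(1)}=2^{o(m_0)}$. □

### 3.3 Quiet Cliques from Parities

The greedy clique algorithm loses half of its candidates for each node that it takes. We build a graph in which it can take a hidden group of nodes and lose far fewer.

Fix $t$ and $\rho$. Let $\mathcal P_\tau$ be the distribution on $\{\pm1\}^r$ with density $1+\rho\prod_{i\in\tau}x_i$. We can sample from it by keeping the Sparse Parity samples that have $y=1$.

We define distributions $\mathcal D_i$ on $\{0,1\}^{t^i}$ and integers $m_i$, such that the all-ones string has probability at least $2^{-m_i}$ under $\mathcal D_i$. Let $\mathcal D_0$ be a fair coin, and let $m_0=1$.

Given $\mathcal D_i$, fix a randomized map $E_i$ on seeds in $\{\pm1\}^{m_i}$. We choose it so that a uniform seed gives $\mathcal D_i$, and the all-ones seed always gives the all-ones string. To sample $\mathcal D_{i+1}$, draw a $t\times m_i$ sign matrix whose columns are independent with density $1+\rho x_1\cdots x_t$. Then apply $E_i$ independently to each row. The whole matrix is all ones with probability $((1+\rho)2^{-t})^{m_i}$, so we may take

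$$m_{i+1}=\left\lceil(t-\log(1+\rho))\,m_i\right\rceil.$$

The ratios $\beta_i=m_i/t^i$ satisfy $\beta_{i+1}\le(1-\log(1+\rho)/t)\beta_i+t^{-i-1}$, and so tend to zero. Fix a constant $L$ with $t^L\ge4C(m_L+2)$, and put $n=r^2$.

**Quiet**

1. Let $V$ be the set of all $n$ nodes.
2. Repeat $\lfloor\log n/(3m_L+6)\rfloor$ times:
   - (a) Move the first $(2t)^Lr$ nodes of $V$ into a new set $A$. Regard each as a group of level 0.
   - (b) For $i=0,\dots,L-1$, repeatedly *merge* $t$ uniformly random groups of level $i$ into a group of level $i+1$, until half of the groups of level $i$ are used.
   - (c) Independently for each $v\in V$ and each resulting group, draw the edges between them from $\mathcal D_i$, where $i$ is the level of the group.
   - (d) Toss fair coins for the pairs inside $A$. Select the first group of level $L$ that is a clique, and keep in $V$ only its common neighbors.
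3. Toss fair coins for all undecided pairs. Go directly to this step if any step above is impossible.

**Lemma 11** *With probability $1-o(1)$, the output of **Quiet** has a clique of size at least $C\log n$.*

**Proof:** Each round has $r$ groups of level $L$. These have constant size, so one is a clique with probability $1-e^{-\Omega(r)}$.

Suppose that $|V|\ge n^{2/3}$ at the start of a round. Step (a) keeps at least half of $V$, and each remaining node survives step (d) independently with probability at least $2^{-m_L}$. So with probability $1-e^{-\Omega(r)}$, the round keeps at least a fraction $2^{-m_L-2}$ of $V$. The number of rounds is such that $|V|\ge n^{2/3}$ throughout.

The selected groups together form a clique. Its size is $t^L\lfloor\log n/(3m_L+6)\rfloor\ge C\log n$. □

**Proof of Theorem 4:** For large $r$, **Quiet** makes at most $n$ merges, and each chooses among at least $r$ groups. Let $G_k$ be the graph obtained by interrupting it after merge $k$, and then performing step 2(c) and step 3. If there is no merge $k$, let $G_k$ be the finished graph. Let $G_0=G(n,1/2)$.

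The graph $G_n$ is the output of **Quiet**. So the certifier accepts $G_0$ with probability at least $1/2$, and accepts $G_n$ with probability $o(1)$.

We now describe a test for a source of strings in $\{\pm1\}^r$. Choose $k\in\{1,\dots,n\}$ uniformly, and run **Quiet** until just before merge $k$. Say that this merge is among groups of level $i$. Assign the $r$ coordinates of the source to distinct uniformly random groups of that level.

Then perform step 2(c), with one change. For each $v\in V$, draw $m_i$ strings from the source. This gives each assigned group a seed, and we apply $E_i$ to the seed to obtain its edges to $v$. Finish with step 3 and run the certifier. If merge $k$ never occurs, run the certifier on the finished graph.

A uniform source produces $G_{k-1}$. For any $\tau$, the source $\mathcal P_\tau$ merges $t$ uniformly random groups, and so produces $G_k$. Telescoping over $k$, the test accepts the uniform source with probability at least $1/(3n)$ higher than it accepts $\mathcal P_\tau$.

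Finally, replace one coordinate of $\mathcal P_\tau$ by a fresh fair coin. The source becomes uniform if that coordinate is in $\tau$, and is unchanged otherwise. For each coordinate, $O(n^2\log r)$ runs estimate the acceptance probability to within $1/(10n)$. With high probability, the $t$ largest estimates identify $\tau$. The parameters $t$ and $\rho$ affect only the constant factor in the running time. □

## 4 Observations and Extensions

### 4.1 Detection

Suppose that **Build** is given uniformly random pairs $(c,z)$ in place of samples. Then all offsets are uniform, and the bound of Lemma 9(ii) applies to every call. By Lemma 6, the output is close to $G(n,p)$.

With genuine samples, the proof of Theorem 2 applies whenever $|S|\le 2s$. So the output is close to Doubled Pair with $|S|$ drawn from $\mathrm{Bin}(R,s/R)$. Distinguishing these two graphs with constant advantage therefore solves the decision version of Module-LWE.

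### 4.2 The Assumption

Theorem 2 needs subexponential hardness and a superpolynomial modulus. The modulus governs the size of the gap, since the number of slots must exceed $\log n$ by a large factor. The hypothesis $\mathrm H_\kappa$ for any single $\kappa>0$ already shows that $n/s_m$ cannot be deleted from (1), whatever the constant $c$.

### 4.3 Future Directions

Our results do not prove the planted clique conjecture. They also leave a polynomial gap between the hard instances and the spectral threshold.

In Theorem 2 the obstacle is the modulus. Once $\log q$ reaches $K$, lattice reduction runs in about the time that our reduction takes, so the method stops near $ps=\log^2n$. The two hidden sets also play different roles, one as samples and one as equations. We do not know how to obtain a single dense part, or a multisection, from the same assumption.
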